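\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Why Does Pure Quantum Differential Privacy\\ Compose at the Classical Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advanced composition says that the privacy loss of $k$ private releases grows like $\sqrt{k}$ when the individual losses are small. Alabi and Nuradha proved this for tensor products of purely private quantum channels, on product neighbors and against all measurements. Their proof passes through a quantum R\'enyi divergence and two imported conversion theorems.

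We give an elementary proof that imports no result. The two outputs of a purely private channel on neighboring inputs are mixtures of the same two explicit states, with the weights exchanged. Multiplying out the tensor product bounds the advantage of every measurement by the tail of a weighted sum of independent signs. The argument removes the restriction $\varepsilon_i\le1$, slightly improves the bound, and shows that the optimal composition parameters are exactly the classical ones. Separately, we obtain the privacy guarantees of their quantum moments accountant from one tangent-line inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy~\cite{DMNS06} is useful largely because guarantees for small mechanisms can be combined into guarantees for large ones. Its quantum version (QDP) asks that no measurement distinguish well between the outputs of a channel on neighboring inputs~\cite{ZY17,HRF23}. When several outputs are released, the adversary may measure them jointly. The outcome then has no evident product structure, and the classical method of summing independent privacy losses appears to be unavailable.

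Alabi and Nuradha~\cite[Theorem~7.1]{AN26} showed that advanced composition nevertheless holds. If each $A_i$ is $(\varepsilon_i,0)$-QDP with $\varepsilon_i\in[0,1]$, and $\delta\in(0,1]$, then $A_1\otimes\cdots\otimes A_k$ is $(\varepsilon',\delta)$-QDP on product neighbors, where
\begin{equation}\label{eq:AN}
\varepsilon'=\frac12\sum_{i=1}^k\varepsilon_i^2+\sqrt{2\log(1/\delta)\sum_{i=1}^k\varepsilon_i^2}.
\end{equation}
They convert pure privacy into a bound on a quantum R\'enyi divergence, use additivity and data processing for that divergence, convert back to approximate privacy, and optimize the order.

This paper proves their theorem directly. The idea is to look for the independent privacy losses in the \emph{preparation} of the outputs. Once a neighboring pair is fixed, each output can be prepared by tossing a biased coin and emitting one of two fixed states. Only the bias depends on which input was used. An adversary holding the states can do no better than one who sees the coins, and the privacy loss of the coins is an ordinary sum of independent random variables. This is the randomized-response reduction of Kairouz, Oh, and Viswanath~\cite{KOV17}. For pure privacy it is linear in the two outputs, so it does not matter whether they commute.

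\subsection{Contributions}

\begin{itemize}
\item \textbf{An elementary proof of advanced composition.}
Theorem~\ref{thm:main} proves~\eqref{eq:AN} for all $\varepsilon_i\ge0$, using only linear combinations and tensor products of states and a scalar tail estimate. It also replaces the first term by the smaller $\sum_i\varepsilon_i\tanh(\varepsilon_i/2)$, a bound that \cite[Proposition~7.3]{AN26} gives only against local measurements.

\item \textbf{The exact parameters.}
An intermediate line of the proof is the best possible composition bound (Corollary~\ref{cor:exact}).

\item \textbf{A direct analysis of the moments accountant.}
Theorem~\ref{thm:qma} derives both guarantees of the quantum moments accountant \cite[Theorem~6.9 and Corollary~6.10]{AN26} from a single operator inequality. It is independent of Theorem~\ref{thm:main}.
\end{itemize}

\section{Preliminaries and Definitions}

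\subsection{Notation and Conventions}

We work in finite dimension and use natural logarithms. A \emph{state} is a positive semidefinite operator of trace one, and a \emph{channel} is a completely positive trace-preserving map. The symbol $\preceq$ denotes the positive semidefinite order. A \emph{measurement operator} is an $M$ with $0\preceq M\preceq I$; it satisfies $0\le\Tr(M\tau)\le1$ for every state $\tau$. A POVM is a finite family of measurement operators summing to $I$. For real $x$, put $(x)_+=\max\{x,0\}$.

\subsection{Quantum Differential Privacy and Neighboring Inputs}

Each input system carries an arbitrary symmetric relation $\sim$ on its states, such as differing in one record. Related states are called \emph{neighbors}.

\begin{definition}[Quantum differential privacy~\cite{ZY17,HRF23}]\label{def:qdp}
A channel $A$ is $(\varepsilon,\delta)$-QDP if
\[
\Tr\big(MA(\rho)\big)\le e^{\varepsilon}\Tr\big(MA(\sigma)\big)+\delta
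\]
whenever $\rho\sim\sigma$ and $0\preceq M\preceq I$. The case $\delta=0$ is called \emph{pure}.
\end{definition}

\begin{definition}[Product neighbors]
The states $\bigotimes_i\rho_i$ and $\bigotimes_i\sigma_i$ are \emph{product neighbors} if $\rho_i\sim\sigma_i$ for every $i$.
\end{definition}

As in~\cite[Section~7]{AN26}, privacy of $A_1\otimes\cdots\otimes A_k$ refers to product neighbors and to all measurement operators on the joint output. For a fixed pair of product neighbors we write
\begin{equation}\label{eq:notation}
\omega_i=A_i(\rho_i),\qquad \eta_i=A_i(\sigma_i),\qquad
\omega=\bigotimes_{i=1}^k\omega_i,\qquad \eta=\bigotimes_{i=1}^k\eta_i .
\end{equation}

\subsection{Roadmap}

Section~\ref{sec:related} identifies the sources of the ideas used. Section~\ref{sec:main} contains the whole proof of advanced composition, and Section~\ref{sec:qma} treats the accountant.

\section{Related Work}\label{sec:related}

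\paragraph{Classical composition.}
Advanced composition is due to Dwork, Rothblum, and Vadhan~\cite{DRV10}. Kairouz, Oh, and Viswanath~\cite{KOV17} found the optimal bound by simulating any private pair of distributions from randomized response. Murtagh and Vadhan~\cite{MV16} gave an explicit simulation and treated unequal parameters. Following this reduction by Hoeffding's inequality~\cite{Hoe63} is a standard classical argument, and our proof is modeled on it. See~\cite{Ste22} for an exposition and~\cite{BS16} for a closely related moment calculation.

\paragraph{Classical simulation of pairs of states.}
Preparing two quantum states from two classical distributions is Matsumoto's \emph{reverse test}~\cite{Mat18}. The two-outcome case in Step~1 below is known. It is an instance of the criterion for transforming a commuting qubit pair in Buscemi, Sutter, and Tomamichel~\cite{BST19}. In the privacy setting, Yoshida and Hayashi~\cite{YH20} showed that a classical mechanism is optimal among purely private quantum encodings of a bit. Warsi, Dasgupta, and Hayashi~\cite{WDH25} identify an extremal pair for a single $(\varepsilon,\delta)$-private release, in the weaker hypothesis-testing order.

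\paragraph{Quantum composition.}
The proof of~\eqref{eq:AN} in~\cite{AN26} builds on results of Nuradha, Goldfeld, and Wilde~\cite{NGW24} and of Mironov~\cite{Mir17}. Later, Nuradha, Bhalerao, Hirche, Wilde, and Xu~\cite{NBHWX26} proved the basic rule $(\sum_i\varepsilon_i,\,1-\prod_i(1-\delta_i))$ against all measurements. They too decompose each pair of outputs and expand the product, using a rank-one decomposition. Bhalerao, Nuradha, and Leditzky~\cite{BNL26} and Guan and Qin~\cite{GQ26} study entangled inputs, which lie outside the setting of~\eqref{eq:AN}.

\paragraph{This paper in context.}
Neither the two-state decomposition nor the tail estimate is new. Our contribution is to observe that together they prove the quantum advanced composition theorem, so that its R\'enyi machinery can be dropped. We know of no earlier proof of that theorem along these lines. Both ingredients are proved below.

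\section{Advanced Composition for Quantum Differential Privacy}\label{sec:main}

\subsection{The Composition Theorem}

\begin{theorem}[Advanced composition against all measurements]\label{thm:main}
Let $A_i$ be $(\varepsilon_i,0)$-QDP with $\varepsilon_i\ge0$ for $1\le i\le k$, and let $\delta\in(0,1]$. Put
\[
S=\sum_{i=1}^k\varepsilon_i^2,\qquad \mu=\sum_{i=1}^k\varepsilon_i\tanh(\varepsilon_i/2).
\]
Then $A_1\otimes\cdots\otimes A_k$ is $(t,\delta)$-QDP on product neighbors for every $t\ge\mu+\sqrt{2S\log(1/\delta)}$. In particular, this holds for $t=\varepsilon'$ as in~\eqref{eq:AN}.
\end{theorem}

\begin{proof}
Fix product neighbors and use the notation~\eqref{eq:notation}. Let $s_1,\dots,s_k\in\{+1,-1\}$ be independent random signs with
\begin{equation}\label{eq:signs}
\Pr[s_i=+1]=\frac{e^{\varepsilon_i}}{e^{\varepsilon_i}+1},
\qquad\text{and set}\qquad L=\sum_{i=1}^k\varepsilon_is_i .
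\end{equation}

\paragraph{Step 1: Write both outputs as mixtures of the same two states.}
Definition~\ref{def:qdp}, applied to rank-one projectors and to both orders of the neighbors, gives $\eta_i\preceq e^{\varepsilon_i}\omega_i$ and $\omega_i\preceq e^{\varepsilon_i}\eta_i$. Hence the trace-one operators
\[
\tau_i^{+}=\frac{e^{\varepsilon_i}\omega_i-\eta_i}{e^{\varepsilon_i}-1},
\qquad
\tau_i^{-}=\frac{e^{\varepsilon_i}\eta_i-\omega_i}{e^{\varepsilon_i}-1}
\]
are states. (If $\varepsilon_i=0$, then $\omega_i=\eta_i$, and we take $\tau_i^\pm=\omega_i$.) Solving for the outputs,
\begin{equation}\label{eq:mixture}
\omega_i=\frac{e^{\varepsilon_i}\tau_i^++\tau_i^-}{e^{\varepsilon_i}+1}=\E\big[\tau_i^{s_i}\big],
\qquad
\eta_i=\frac{\tau_i^++e^{\varepsilon_i}\tau_i^-}{e^{\varepsilon_i}+1}=\E\big[e^{-\varepsilon_is_i}\tau_i^{s_i}\big].
\end{equation}

\paragraph{Step 2: Multiply out.}
Let $\tau^s=\bigotimes_i\tau_i^{s_i}$. By independence, $\omega=\E[\tau^s]$ and $\eta=\E[e^{-L}\tau^s]$. Since $\tau^s$ is a state, any measurement operator $M$ on the joint output has $0\le\Tr(M\tau^s)\le1$. Therefore, for every real $t$,
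\begin{equation}\label{eq:key}
\Tr(M\omega)-e^t\Tr(M\eta)
=\E\big[(1-e^{t-L})\Tr(M\tau^s)\big]
\le\E\big[(1-e^{t-L})_+\big]
\le\Pr[L>t].
\end{equation}

\paragraph{Step 3: Bound the tail.}
It remains to show $\Pr[L>t]\le\delta$. This is Hoeffding's inequality, whose proof for signs we include. If $S=0$, then $L=0\le t$, so assume $S>0$. The function
\[
\psi(\lambda)=\log\E\big[e^{\lambda L}\big]
=\sum_{i=1}^k\log\frac{\cosh\big((\lambda+\frac12)\varepsilon_i\big)}{\cosh(\varepsilon_i/2)}
\]
has $\psi(0)=0$ and $\psi'(0)=\mu$. Also $\psi''\le S$, because $(\log\cosh)''=1/\cosh^2\le1$. Thus $\psi(\lambda)\le\lambda\mu+\lambda^2S/2$, and Markov's inequality with $\lambda=(t-\mu)/S\ge0$ gives
\[
\Pr[L>t]\le e^{\psi(\lambda)-\lambda t}\le e^{-(t-\mu)^2/(2S)}\le\delta .
\]
Finally, $\tanh x\le x$ for $x\ge0$, so $\mu\le S/2$ and $t=\varepsilon'$ is allowed.
\end{proof}

\begin{remark}[Comparison with the original proof]
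The argument in~\cite{AN26} relies on three outside results:
\begin{enumerate}
\item additivity and data processing for a quantum R\'enyi divergence $D_\alpha$ at every order $\alpha>1$;
\item the bound $D_\alpha\le\alpha\varepsilon^2/2$ for $(\varepsilon,0)$-QDP channels~\cite{NGW24};
\item the conversion from R\'enyi privacy to approximate privacy~\cite{Mir17}.
\end{enumerate}
The proof above invokes none of them. It defines no divergence, takes no power, inverse, or logarithm of an operator, and needs no conventions about supports.
\end{remark}

\begin{remark}[Symmetry of the neighboring relation]
Step~1 uses symmetry of $\sim$, which is implicit in the one-record notion of neighbors in~\cite{AN26}. Any proof of~\eqref{eq:AN} needs it. The outputs $\omega_i=\proj0$ and $\eta_i=e^{-\varepsilon}\proj0+(1-e^{-\varepsilon})\proj1$ satisfy the one-sided condition $\omega_i\preceq e^\varepsilon\eta_i$, yet $M=\proj0^{\otimes k}$ forces $t\ge k\varepsilon+\log(1-\delta)$ when $\delta<1$.
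\end{remark}

\subsection{Optimal Composition}

The middle bound in~\eqref{eq:key} is the optimal classical bound of~\cite{KOV17,MV16}. So in the worst case, quantum outputs and joint measurements cost nothing extra.

\begin{corollary}[Exact parameters]\label{cor:exact}
Fix $\varepsilon_1,\dots,\varepsilon_k\ge0$ and $t\ge0$, and let $L$ be as in~\eqref{eq:signs}. The least $\delta$ such that every tensor product of $(\varepsilon_i,0)$-QDP channels, under any neighboring relations, is $(t,\delta)$-QDP on product neighbors equals $\E[(1-e^{t-L})_+]$.
\end{corollary}

\begin{proof}
This value suffices by~\eqref{eq:key}. For the converse, let the only neighbors be the qubit states $\proj0\sim\proj1$. Let $A_i$ measure in the computational basis and flip the result with probability $1/(e^{\varepsilon_i}+1)$. This channel is $(\varepsilon_i,0)$-QDP, and for $\rho_i=\proj0$ and $\sigma_i=\proj1$ it satisfies~\eqref{eq:mixture} with $\tau_i^+=\proj0$ and $\tau_i^-=\proj1$. The $\tau^s$ are then mutually orthogonal rank-one projectors, and $M=\sum_{s:\,L>t}\tau^s$ makes the first inequality in~\eqref{eq:key} an equality.
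\end{proof}

\section{Quantum Moments Accountant}\label{sec:qma}

Alabi and Nuradha also prove composition when pure privacy is replaced by a bound on an operator moment. They first bound the measured R\'enyi divergence by Jensen's inequality and then apply the conversion of~\cite{Mir17}. Both conclusions can be read off from one inequality. In this section, inverses are taken on the support.

\begin{theorem}[Operator moments imply privacy; {\cite[Theorem~6.9, Corollary~6.10]{AN26}}]\label{thm:qma}
Let $\alpha>1$ and $a_1,\dots,a_k\ge0$, and put $a=\sum_ia_i$. Suppose that for every $i$ and all $\rho_i\sim\sigma_i$, the outputs~\eqref{eq:notation} satisfy $\supp\omega_i\subseteq\supp\eta_i$ and
\[
\Tr(\eta_iX_i^\alpha)\le e^{(\alpha-1)a_i},\qquad\text{where } X_i=\eta_i^{-1/2}\omega_i\,\eta_i^{-1/2}.
\]
Then the following hold on product neighbors.
\begin{enumerate}
\item For every $\delta\in(0,1]$, the channel $A_1\otimes\cdots\otimes A_k$ is $(t,\delta)$-QDP with $t=a+\frac{\log(1/\delta)}{\alpha-1}$.
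\item The measured R\'enyi divergence of order $\alpha$ between the outputs is at most $a$. That is, for every POVM $\{M_z\}$, the probabilities $p_z=\Tr(M_z\omega)$ and $q_z=\Tr(M_z\eta)$ satisfy $\sum_zp_z^\alpha q_z^{1-\alpha}\le e^{(\alpha-1)a}$. Outcomes with $q_z=0$ have $p_z=0$ by the support condition and are omitted.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X=\bigotimes_iX_i$ and $R=\eta^{1/2}X^\alpha\eta^{1/2}\succeq0$. Then $\omega=\eta^{1/2}X\eta^{1/2}$ and $\Tr R=\prod_i\Tr(\eta_iX_i^\alpha)\le e^{(\alpha-1)a}$. On $[0,\infty)$, the convex function $x^\alpha$ lies above its tangent $\alpha r^{\alpha-1}x-(\alpha-1)r^\alpha$ at any $r\ge0$. Apply this to the eigenvalues of $X$ and multiply by $\eta^{1/2}$ on the left and right:
\begin{equation}\label{eq:tangent}
\alpha r^{\alpha-1}\omega-(\alpha-1)r^\alpha\eta\preceq R .
\end{equation}
For the first claim, set $r=e^t$, take the trace against a measurement operator $M$, and divide by $\alpha r^{\alpha-1}$. This gives
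\[
\Tr(M\omega)\le\frac{\alpha-1}{\alpha}\,e^t\Tr(M\eta)+\frac{e^{(\alpha-1)(a-t)}}{\alpha}\le e^t\Tr(M\eta)+\delta .
\]
For the second, set $r=p_z/q_z$ and take the trace of~\eqref{eq:tangent} against $M_z$. This gives $p_z^\alpha q_z^{1-\alpha}\le\Tr(M_zR)$, and the right-hand sides sum to at most $\Tr R$.
\end{proof}

\begin{remark}[Relation to earlier work]
The moment $\Tr(\eta X^\alpha)$ is the quantity that defines the geometric R\'enyi divergence. The second claim also follows from Matsumoto's reverse test, and the use of affine lower bounds parallels his dual formula for maximal $f$-divergences~\cite{Mat18}.
\end{remark}

\section{Conclusion}

On product neighbors, purely private quantum channels compose at the classical rate because their outputs can be prepared from independent randomized-response bits. The identity~\eqref{eq:mixture} expresses this, and advanced composition follows by expanding a product and bounding a scalar tail.

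Like the theorem it reproves, Theorem~\ref{thm:main} concerns pure components, and the decomposition does not extend to $(\varepsilon_i,\delta_i)$-QDP components with $\delta_i>0$. Two distinct rank-one states can be arbitrarily close in trace distance, although no state occurs with positive weight in mixtures for both. We do not know whether the optimal classical parameters remain valid in that case against all measurements. The result of~\cite{NBHWX26} confirms this at $t=\sum_i\varepsilon_i$.

\begin{thebibliography}{NBHWX26}

\bibitem[AN26]{AN26}
D.~Alabi and T.~Nuradha.
When does quantum differential privacy compose?
In \emph{ITC}, 2026. arXiv:2601.00337. Statement numbers refer to the arXiv text.

\bibitem[BNL26]{BNL26}
S.~Bhalerao, T.~Nuradha, and F.~Leditzky.
High quantum local differential privacy breaks entanglement.
arXiv:2609.13418, 2026.

\bibitem[BS16]{BS16}
M.~Bun and T.~Steinke.
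Concentrated differential privacy: Simplifications, extensions, and lower bounds.
In \emph{TCC 2016-B}, 2016.

\bibitem[BST19]{BST19}
F.~Buscemi, D.~Sutter, and M.~Tomamichel.
An information-theoretic treatment of quantum dichotomies.
\emph{Quantum}, 3:209, 2019. arXiv:1907.08539.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DRV10]{DRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan.
Boosting and differential privacy.
In \emph{FOCS}, 2010.

\bibitem[GQ26]{GQ26}
J.~Guan and Y.~Qin.
Parallel composition of quantum differential privacy: The role of measurement restrictions.
arXiv:2612.30440, 2026.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[HRF23]{HRF23}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a.
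Quantum differential privacy: An information theory perspective.
\emph{IEEE Trans. Inf. Theory}, 69, 2023. arXiv:2202.10717.

\bibitem[KOV17]{KOV17}
P.~Kairouz, S.~Oh, and P.~Viswanath.
The composition theorem for differential privacy.
\emph{IEEE Trans. Inf. Theory}, 63, 2017.

\bibitem[Mat18]{Mat18}
K.~Matsumoto.
A new quantum version of $f$-divergence.
In \emph{Reality and Measurement in Algebraic Quantum Theory}, Springer, 2018. arXiv:1311.4722.

\bibitem[Mir17]{Mir17}
I.~Mironov.
R\'enyi differential privacy.
In \emph{CSF}, 2017. arXiv:1702.07476.

\bibitem[MV16]{MV16}
J.~Murtagh and S.~Vadhan.
The complexity of computing the optimal composition of differential privacy.
In \emph{TCC 2016-A}, 2016.

\bibitem[NBHWX26]{NBHWX26}
T.~Nuradha, S.~Bhalerao, C.~Hirche, M.~M. Wilde, and M.~Xu.
Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing.
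arXiv:2611.30038, 2026.

\bibitem[NGW24]{NGW24}
T.~Nuradha, Z.~Goldfeld, and M.~M. Wilde.
Quantum pufferfish privacy: A flexible privacy framework for quantum systems.
\emph{IEEE Trans. Inf. Theory}, 70, 2024.

\bibitem[Ste22]{Ste22}
T.~Steinke.
Composition of differential privacy \& privacy amplification by subsampling.
arXiv:2210.00597, 2022.

\bibitem[WDH25]{WDH25}
N.~A. Warsi, A.~Dasgupta, and M.~Hayashi.
Quantum information ordering and differential privacy.
arXiv:2511.01467, 2025.

\bibitem[YH20]{YH20}
Y.~Yoshida and M.~Hayashi.
Classical mechanism is optimal in classical-quantum differentially private mechanisms.
In \emph{ISIT}, pages 1973--1977, 2020.

\bibitem[ZY17]{ZY17}
L.~Zhou and M.~Ying.
Differential privacy in quantum computation.
In \emph{CSF}, 2017.

\end{thebibliography}

\end{document}
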